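\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\e}{\epsilon}

\title{Evidence Aggregation for Treatment Choice\\ without a Known Bound on Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner must decide whether to adopt a policy, using estimates of its effect in other populations. The minimax regret rules of Ishihara and Kitagawa (2021) and Yata (2021) require a bound $C$ on how much effects differ across populations. What can she guarantee without knowing $C$? We study rules that move from the most relevant evidence to the most precise and follow the sign of the first significant aggregate. Performance is measured by the ratio of maximum regret to that of an oracle who knows $C$. Every treatment rule is matched by one of our rules at all $C$ simultaneously, up to an additive error that is bounded by a universal constant and vanishes as the ratio grows. We also give a formula $\Lambda$ for the optimal worst-case ratio, with additive error $O((1+\log\Lambda)/\Lambda)$. The results hold in finite samples, for every convex, symmetric and translation-invariant parameter space.
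\end{abstract}

\section{Introduction}

A policy maker often has no experiment on the population she is responsible for, and must rely on studies run elsewhere. If effects are similar across populations, she should pool many studies to reduce noise. If they are very different, she should use only the studies that most resemble her own setting. She seldom knows which situation she faces. How should she combine the evidence, and how much welfare does this ignorance cost?

Ishihara and Kitagawa (2021; henceforth IK) cast evidence aggregation as a statistical decision problem. The planner observes Gaussian estimates $\hat\tau_1,\dots,\hat\tau_K$ of the effects $\tau_1,\dots,\tau_K$ in $K$ study populations, and cares about the effect $\tau_0$ in a target population. The vector of effects lies in a set $\T_C$, where $C$ is a bound on heterogeneity such as a Lipschitz constant. The main theorem of IK (their Theorem 1) finds the minimax regret rule among those of the form $1\{w'\hat\tau\ge0\}$. Its weights minimize
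\begin{equation}\label{IK}
s(w)\,\eta\!\left(\frac{Cb(w)}{s(w)}\right),\qquad \eta(a)\equiv\max_{t\ge0}t\,\Phi(a-t),
\end{equation}
where $s(w)$ is the standard deviation and $Cb(w)$ the maximum bias of $w'\hat\tau$. For convex $\T_C$, Yata (2021) finds the minimax regret rule among all rules. Both solutions need $C$ as an input. A justified way of choosing it from the data is the first open problem listed by IK.

This paper removes the requirement that $C$ be known. We order the efficient linear aggregates from the least biased to the most precise. We stop at the first one whose $t$-statistic reaches $\sqrt{2\log_+(s/r)}$ in absolute value, where $s$ is its standard error and $r>0$ is a tuning constant. The policy is adopted if that aggregate is nonnegative. Theorem \ref{thm1} shows that this single rule obeys a bound like (\ref{IK}) for all $C$ and all aggregates in the search, with the critical value added to the argument of $\eta$.

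Our main result, Theorem \ref{thm3}, shows that little more is possible. Let $\rho_C(\delta)$ be the maximum regret of a rule $\delta$ over $\T_C$, divided by the minimax regret when $C$ is known. For \emph{every} rule $\delta$, possibly nonlinear or randomized, there is an $r$ such that our rule $\hat\delta_r$ satisfies
\[
\rho_C(\hat\delta_r)\ \le\ \rho_C(\delta)+O\!\left(\frac{1+\log\rho_C(\delta)}{\rho_C(\delta)}\right)\quad\text{for all $C$ at once.}
\]
Moreover, for any set $\C$ of candidate bounds, the optimal ratio $\inf_\delta\sup_{C\in\C}\rho_C(\delta)$ equals an explicit quantity $\Lambda$ up to $O((1+\log\Lambda)/\Lambda)$. An explicit choice of $r$ attains it to that accuracy. The implied constants are universal, and the errors are additive. When the cost of not knowing $C$ is large, we therefore determine every term of it that does not vanish. When $\C$ is a singleton, the construction returns the rule of IK in the regime where the minimax rule is a linear threshold rule.

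The gain over fixing $C$ in advance is unbounded. With $K$ equally spaced studies and a Lipschitz restriction, the rules of IK and Yata have a worst-case ratio of at least $(K/4)^{1/3}$, whichever $C$ is used to build them. Our rule has a ratio asymptotic to about $5.1(\log K)^{1/3}$, and the constant is optimal.

After a review of related work, Section 2 sets up the problem and presents the three theorems. Section 3 evaluates the optimal ratio in two cases and compares our rule with linear rules. Section 4 concludes. Proofs not given in the text are in the appendices.

\subsection{Related Literature}

We follow the minimax regret approach to treatment choice of Manski (2004) and the decision-oriented view of meta-analysis of Manski (2020). Exact rules under partial identification are derived by Stoye (2012), Yata (2021), and Montiel Olea, Qiu and Stoye (2023). Montiel Olea, Qiu and Stoye (2026) add a local asymptotic theory and solve some asymmetric problems. These optimality results take the parameter space as given, and they supply our oracle benchmark. We are not aware of a published optimality result for this decision problem with unknown $C$.

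Adaptation is well studied for estimation. Lepski (1990) and Brown and Low (1996) show that it can carry a logarithmic penalty, and Cai and Low (2005) determine the penalty up to constant factors for convex parameter spaces. Lepski and Spokoiny (1997) and Klemel\"a and Tsybakov (2001) obtain asymptotically exact leading constants for smoothness classes. Our ratio criterion is the welfare analogue of that of Armstrong, Kline and Sun (2025), who compute the optimal combination of an unbiased and a biased estimator. IK suggest their approach as a possible route. Related criteria are used to choose weights by Epanomeritakis and Viviano (2025) and Lau (2026), and Chakraborty and Maity (2026) study adaptive rates with several biased sources. Our results differ in the loss function, in having a vanishing additive error uniformly over designs, and in comparing whole regret profiles.

Several ingredients are borrowed. Enlarging a neighborhood until its average is significant is the idea behind the adaptive nearest neighbor classifiers of Balsubramani et al.\ (2019) and Cai and Wei (2021). The duality between the bias--variance frontier and the modulus of continuity is due to Donoho (1994). The covariance inequality (\ref{cov}) below is the defining property of the ordered processes of Cao and Golubev (2006). The mixture martingale comes from Robbins and Siegmund (1970), and our lower bound is a testing version of the constrained risk argument of Brown and Low (1996). What is new is that, with our critical values, the search along the frontier costs almost exactly what the lower bound requires.

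\section{Adaptive minimax regret treatment rule}

\subsection{Setting}

Write $\tau=(\tau_0,\tau_{-0}')'$, where $\tau_{-0}=(\tau_1,\dots,\tau_K)'$ and effects are net of the cost of the policy. The planner observes
\[
\hat\tau\sim\mathcal N(\tau_{-0},\Sigma),
\]
with $\Sigma$ known and positive definite. The estimates may be correlated. She knows that $\tau\in\T_C\equiv C\T$ for some $C$ in a nonempty set $\C\subset(0,\infty)$, where $\T\subset\mathbb R^{K+1}$ is a known nonempty set. A singleton $\C$ gives the problem of IK, and $\C=(0,\infty)$ expresses complete ignorance of $C$.

Let $\one$ denote a vector of ones. For $w\in\mathbb R^K$ define
\[
s(w)\equiv\sqrt{w'\Sigma w},\qquad b(w)\equiv\sup\{w'\tau_{-0}:\tau\in\T,\ \tau_0=0\},
\]
and let $\mathcal W\equiv\{w:\one'w=1,\ b(w)<\infty\}$.

\begin{Assumption}\label{A1}
If $\tau\in\T$, then $-\tau\in\T$ and $\tau+c\one\in\T$ for all $c\in\mathbb R$. The set $\mathcal W$ is nonempty.
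\end{Assumption}

\begin{Assumption}\label{A2}
$\T$ is convex.
\end{Assumption}

Assumption \ref{A1} consists of the symmetry and invariance conditions of IK, and the requirement that (\ref{IK}) be finite for some $w$. It implies
\begin{equation}\label{bias}
|w'\tau_{-0}-\tau_0|\le Cb(w)\qquad\text{for all }\tau\in\T_C,\ w\in\mathcal W .
\end{equation}
We use Assumption \ref{A2}, as Yata (2021) does, for comparisons with arbitrary rules. The following specifications from IK satisfy both assumptions.

\begin{Example}[Meta-regression]\label{ex1}
Given study characteristics $x_0,\dots,x_K$ and a compact, convex, symmetric set $\mathcal B$, let $\T=\{\tau:\tau_k=\alpha+x_k'\xi\text{ for all }k,\ \alpha\in\mathbb R,\ \xi\in\mathcal B\}$. Then $C$ bounds the size of the slope.
\end{Example}

\begin{Example}[Lipschitz effects]\label{ex2}
Let $\T=\{\tau:|\tau_k-\tau_l|\le\|x_k-x_l\|\text{ for all }k,l\}$. Then $C$ is the Lipschitz constant.
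\end{Example}

\subsection{Welfare and regret}

A treatment rule is a measurable map $\delta:\mathbb R^K\to[0,1]$ giving the probability of adoption. Its regret, its maximum regret, and the minimax regret of the oracle are
\[
R(\tau,\delta)\equiv\tau_0\big(1\{\tau_0\ge0\}-E_\tau\delta(\hat\tau)\big),\quad
\bar R_C(\delta)\equiv\sup_{\tau\in\T_C}R(\tau,\delta),\quad
R^*(C)\equiv\inf_\delta\bar R_C(\delta).
\]
We compare rules through
\[
\rho_C(\delta)\equiv\frac{\bar R_C(\delta)}{R^*(C)},\qquad
A(\delta)\equiv\sup_{C\in\C}\rho_C(\delta),\qquad A^*\equiv\inf_\delta A(\delta).
\]
Let $\bar R_0(\delta)\equiv\sup_{t\in\mathbb R}R(t\one,\delta)$ be the maximum regret under homogeneous effects. It is positive for every rule, since the distributions of $\hat\tau$ are mutually absolutely continuous. Under Assumptions \ref{A1} and \ref{A2}, $\T_C$ contains every $t\one$, so $\bar R_0(\delta)\le\bar R_C(\delta)$.

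Let $w\in\mathcal W$, and let $Z\sim\mathcal N(0,1)$ be independent of the data. Theorem 1 and Corollary 1 of IK give the maximum regret over $\T_C$ of the rule $1\{w'\hat\tau+\sigma_ZZ\ge0\}$ as
\begin{equation}\label{lin}
\sigma\,\eta\big(Cb(w)/\sigma\big),\qquad \sigma^2=s(w)^2+\sigma_Z^2 .
\end{equation}
This holds for any $\Sigma$, because the supremum of the error probability at $|\tau_0|=t$ is $\Phi((Cb(w)-t)/\sigma)$. Throughout, $\eta_0\equiv\eta(0)\simeq0.170$, $\log_+x\equiv\max\{\log x,0\}$, and
\begin{equation}\label{m}
m(x)\equiv\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{\theta x-\theta^2/2}\,d\theta .
\end{equation}
The function $m$ is strictly increasing, and $m(0)=\sqrt{\pi/2}$.

\subsection{Sequential aggregation rules}

Let $\bmin$ be the minimum of $b$ over $\mathcal W$, and let $\bmax$ be the value of $b$ at the minimizer of $s$ over $\mathcal W$. For $\beta\in[\bmin,\bmax]$ define
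\[
w_\beta\equiv\arg\min\{s(w):w\in\mathcal W,\ b(w)\le\beta\},\qquad s_\beta\equiv s(w_\beta),\qquad X_\beta\equiv w_\beta'\hat\tau .
\]
This bias--variance frontier does not depend on $C$. Lemma \ref{lem1} in Appendix A shows that it is well defined and continuous, that $s_\beta$ is nonincreasing, and that
\begin{equation}\label{cov}
\mathrm{Cov}(X_\gamma,X_\beta)\ge\min\{s_\gamma^2,s_\beta^2\}.
\end{equation}

\begin{Definition}[Sequential aggregation rules]
Fix a starting point $\beta_0\in[\bmin,\bmax]$. For $r>0$ let
\[
\lambda_r(s)\equiv\sqrt{2\log_+(s/r)},\qquad v_\beta\equiv s_\beta\lambda_r(s_\beta).
\]
Let $\hat\beta$ be the smallest $\beta\in[\beta_0,\bmax]$ with $|X_\beta|\ge v_\beta$, and set $\hat\beta=\bmax$ if there is none. The sequential aggregation rule is $\hat\delta_r\equiv1\{X_{\hat\beta}\ge0\}$.
\end{Definition}

These rules are non-randomized. To bound their regret, fix $\tau\in\T_C$ with $\tau_0=t>0$ and a reference point $\beta\in[\beta_0,\bmax]$. Write $s=s_\beta$ and $\lambda=\lambda_r(s)$, and take any $u<t-C\beta$. By (\ref{bias}), $E_\tau X_\gamma>u$ for all $\gamma\le\beta$. Put $Z_\gamma\equiv X_\gamma-E_\tau X_\gamma$ and consider the event
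\[
\mathcal E\equiv\{u+Z_\beta\ge v_\beta\}\cap\{u+Z_\gamma\ge-v_\gamma\text{ for all }\gamma\in[\beta_0,\beta]\}.
\]
On $\mathcal E$ we have $\hat\beta\le\beta$, $|X_{\hat\beta}|\ge v_{\hat\beta}$ and $X_{\hat\beta}>-v_{\hat\beta}$. Hence $X_{\hat\beta}>0$, and the decision is correct.

Slepian's (1962) inequality concerns two centered Gaussian vectors with equal variances. It states that the one with the larger covariances gives weakly larger probability to each set $\{z:z_i\ge c_i\text{ for all }i\}$. We apply it on finite sets increasing to a dense subset of $[\beta_0,\beta]$, and pass to the limit by path continuity. By (\ref{cov}), the probability of $\mathcal E$ does not increase when $Z_\gamma$ is replaced with $W(s_\gamma^2)$, where $W$ is a standard Brownian motion. Writing $F\equiv\{u+W(s^2)\ge s\lambda\}$, we obtain
\[
P_\tau(\hat\delta_r=0)\le\Phi(\lambda-u/s)+p,
\]
where
\[
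p\equiv P\Big(F\cap\big\{u+W(x)<-\sqrt x\,\lambda_r(\sqrt x)\text{ for some }x\ge s^2\big\}\Big).
\]

To control $p$, define
\[
M(x)\equiv\int_0^\infty e^{-\theta u}\,e^{-\theta W(x)-\theta^2x/2}\,d\theta
=\frac1{\sqrt x}\,m\!\left(-\frac{u+W(x)}{\sqrt x}\right).
\]
On $F$ we have $M(s^2)\le m(0)/s$. By Tonelli's theorem, $1_FM(x)$ is a continuous nonnegative martingale on $x\ge s^2$. Its mean is at most $m(0)/s$, and is also at most $1/u$ when $u>0$. Now $m(y)\ge m(0)e^{y^2/2}$ for $y\ge0$, so $M(x)\ge m(0)/r$ at any $x$ where the boundary in the definition of $p$ is crossed. The maximal inequality for nonnegative martingales and $m(0)\ge1$ give $p\le\min\{r/s,r/u_+\}$, where $u_+=\max\{u,0\}$ and $r/0=\infty$. Letting $u\uparrow t-C\beta$ yields
\begin{equation}\label{err}
P_\tau(\hat\delta_r=0)\le\Phi(\lambda-u/s)+\min\{r/s,\ r/u_+\},\qquad u=t-C\beta .
\end{equation}

We use (\ref{err}) in two ways. Multiplying by $t$, and using $t\le C\beta+u_+$ in the last term, gives
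\[
R(\tau,\hat\delta_r)\le s\,\eta(C\beta/s+\lambda)+rC\beta/s+r .
\]
Alternatively,
\[
R(\tau,\hat\delta_r)\le C\beta+u_+P_\tau(\hat\delta_r=0)\le C\beta+s\,\eta(\lambda)+r .
\]
For $\tau_0<0$ the same argument applies to $-X_\gamma$, since it gave a strict inequality for $X_{\hat\beta}$. We have proved the following.

\begin{Theorem}\label{thm1}
Let Assumption \ref{A1} hold. For all $r>0$, $C>0$ and $\beta\in[\beta_0,\bmax]$, with $s=s_\beta$ and $a=C\beta/s$,
\begin{align}
\bar R_C(\hat\delta_r)&\le s\,\eta\big(a+\lambda_r(s)\big)+r(1+a),\label{up1}\\
\bar R_C(\hat\delta_r)&\le C\beta+s\,\eta\big(\lambda_r(s)\big)+r.\label{up2}
\end{align}
\end{Theorem}

The first term of (\ref{up1}) is the maximum regret of a linear rule with bias bound $C\beta$ whose threshold is moved by $\lambda_r(s)$ standard errors (see Remark 1 of IK). Up to the remainder $r(1+a)$, searching the entire frontier costs no more than this one shift.

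\subsection{Optimality among all treatment rules}

For $\e\ge0$ and $\ell\in\mathbb R$, define
\[
\omega_C(\e)\equiv\min_{\beta\in[\bmin,\bmax]}\{C\beta+\e s_\beta\},\qquad
G_C(\ell)\equiv\max_{\e\ge0}\ \omega_C(\e)\,\Phi(\ell-\e).
\]
Yata (2021) shows that $R^*(C)=G_C(0)$, and Lemma \ref{lem3} includes a short proof for our setting. The oracle uses the aggregate $X_{\beta^*(C)}$, possibly with added noise, where $\beta^*(C)$ is the unique minimizer of $\max_{\e\ge0}(C\beta+\e s_\beta)\Phi(-\e)$. From now on we fix any starting point with
\begin{equation}\label{start}
\bmin\le\beta_0\le\inf_{C\in\C}\beta^*(C).
\end{equation}
The choice $\beta_0=\bmin$ is always allowed. We also write $S(C)\equiv R^*(C)/\eta_0$. This is the standard error of a single unbiased study that would give the same minimax regret.

The next theorem shows that one function, $G_C$, governs both our rule and all its competitors.

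\begin{Theorem}\label{thm2}
Let Assumptions \ref{A1} and \ref{A2} hold. Fix $r>0$ and $C\in\C$, and put $S=S(C)$ and $g=G_C(\lambda_r(S))/S$.
\begin{enumerate}
\item[(i)] If $g\le1$, then $\bar R_C(\hat\delta_r)\le2S+r$. If $g>1$, then $\bar R_C(\hat\delta_r)\le S(g+1/g)$.
\item[(ii)] If $g>1$ and $\kappa\ge1$, then every rule $\delta$ with $\bar R_0(\delta)\le\kappa r$ satisfies
\[
\bar R_C(\delta)\ge S\left(g-\frac{4+2\log\kappa+4\log g}{g}\right).
\]
\end{enumerate}
\end{Theorem}

Our main result follows from these two bounds.

\begin{Theorem}\label{thm3}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] Let $\delta$ be any rule with $\bar R_0(\delta)<\infty$, and set $r=\bar R_0(\delta)/2$. Then, for all $C\in\C$,
\[
\rho_C(\hat\delta_r)\ \le\ \rho_C(\delta)+\min\left\{24,\ \ 245\,\frac{1+\log\rho_C(\delta)}{\rho_C(\delta)}\right\}.
\]
\item[(ii)] Let $\underline R\equiv\inf_{C\in\C}R^*(C)$, set $r=\underline R/\eta_0$, and define
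\[
\Lambda\equiv\sup_{C\in\C}\frac{G_C\Big(\sqrt{2\log\big(R^*(C)/\underline R\big)}\Big)}{G_C(0)} .
\]
Then $1\le\Lambda<\infty$, and
\[
\Lambda-\frac{210\log\Lambda}{\Lambda}\ \le\ A^*\ \le\ A(\hat\delta_r)\ \le\ \Lambda+\frac{105}{\Lambda}.
\]
\end{enumerate}
\end{Theorem}

Part (i) is an approximate complete class theorem for the profile $C\mapsto\bar R_C(\delta)$. The only rules it omits have infinite maximum regret at every $C$. It covers, for instance, rules that estimate $C$ by cross-validation or marginal likelihood, as IK do in their application. However the planner wishes to trade off different values of $C$, she needs to choose only the scalar $r$, up to the stated error. Part (ii) makes this choice for the worst-case ratio.

\begin{Remark}[Known $C$]
Let $\C=\{C\}$ and $\beta_0=\beta^*(C)$. Then $\Lambda=A^*=1$, and $r=S(C)\ge s_{\beta_0}$ by Lemma \ref{lem3}. The first critical value is zero, so $\hat\delta_r=1\{X_{\beta^*(C)}\ge0\}$. If the maximum defining $G_C(0)$ is attained at some $\e>0$, the same lemma shows that this rule is minimax regret among all rules. It then solves the problem in Theorem 1 of IK.
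\end{Remark}

\begin{Remark}[Size of the constants]
Theorem \ref{thm3} does not assert that $\hat\delta_r$ is exactly optimal. Its constants are not optimized, and most contain the factor $\eta_0^{-2}\simeq34.6$. They are too large to rank rules whose ratios are moderate. In that case the planner can tune $(\beta_0,r)$ numerically. The resulting family contains every linear rule on the frontier, obtained by taking $r\ge s_{\beta_0}$.
\end{Remark}

\begin{Remark}[Lipschitz effects]\label{remLip}
In Example \ref{ex2}, let $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_K^2)$ and $d_k=\|x_k-x_0\|$. The frontier consists of the triangular kernel weights $w_k\propto(h-d_k)_+/\sigma_k^2$, for $h>\min_kd_k$, and their limits. These are the weights found for known $C$ by Montiel Olea, Qiu and Stoye (2023). Our rule widens the bandwidth $h$ until the kernel average is significant. Given $\tau_0=t$, its regret over $\T_C$ is largest at $\tau_k=t-\mathrm{sgn}(t)Cd_k$. Its exact maximum regret is therefore a maximum over the scalar $t$. Appendix B.3 verifies these claims.
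\end{Remark}

When nothing is known about $C$, we have $\underline R=\eta_0s_{\bmax}$ (see Appendix B.1), and the rule in Theorem \ref{thm3}(ii) needs no tuning:
\begin{enumerate}
\item Specify the shape $\T$ and compute the frontier weights $w_\beta$ by convex programming.
\item Starting from $\bmin$, find the first $\beta$ at which $(X_\beta/s_\beta)^2\ge\log(s_\beta^2/s_{\bmax}^2)$.
\item Adopt the policy if $X_\beta\ge0$ at that point.
\end{enumerate}

\section{Extensions and discussion}

In this section $\C=(0,\infty)$, both assumptions hold, and $r$ is as in Theorem \ref{thm3}(ii).

\subsection{Comparison with the oracle under point identification}

Suppose that some aggregate is unbiased, so that $\bmin=0$. This happens in Example \ref{ex1} if $x_0$ lies in the affine hull of $x_1,\dots,x_K$. It happens in Example \ref{ex2} if one study, perhaps a small pilot, was run on the target population. Let $Q\equiv s_{\bmin}/s_{\bmax}$ be the ratio of the standard errors at the two ends of the frontier.

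\begin{Corollary}\label{cor1}
Let $\bmin=0$ and $L=\sqrt{2\log Q}$. If $\eta(L)\ge1$, then $\Lambda=\eta(L)/\eta_0$. As $Q\to\infty$, uniformly over $K$, $\Sigma$ and $\T$, both $A^*$ and $A(\hat\delta_r)$ equal
\[
\frac{\sqrt{2\log Q}-\sqrt{\log\log Q}}{\eta_0}+o(1),
\]
and $\Lambda-A^*$ is of exact order $\log\Lambda/\Lambda$.
\end{Corollary}

The cost of not knowing $C$ is thus unbounded even with two studies. Up to $o(1)$, it depends on the design only through $Q$. The last claim shows that the order of the error in the lower bound of Theorem \ref{thm3}(ii) cannot be reduced.

\subsection{Comparison with linear aggregation rules}

We next consider equally spaced studies, with a target that lies outside their range. The target effect is then only partially identified.

\begin{Corollary}\label{cor2}
In Example \ref{ex2}, let $x_k=k$ for $k=0,\dots,K$, and let $\Sigma=I$. As $K\to\infty$, both $A^*$ and $A(\hat\delta_r)$ equal
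\[
(1+o(1))\,\frac{(\log K)^{1/3}}{\max_{\e\ge0}\e^{2/3}\Phi(-\e)},
\]
where the denominator is approximately $0.195$. For every $K$, every rule $\delta=1\{w'\hat\tau+\sigma_ZZ\ge0\}$ with fixed $w\in\mathcal W$ and $\sigma_Z\ge0$ has $A(\delta)\ge(K/4)^{1/3}$.
\end{Corollary}

The second statement covers the rules of IK and Yata computed from any prespecified $C$. With known $C$, such rules are optimal. With unknown $C$, they are worse than the sequential rule by a factor that grows polynomially in $K$.

\section{Conclusion}

Following the least biased evidence that is significant gives a non-randomized rule that needs no bound on heterogeneity. Its regret obeys a counterpart of the formula of IK at every $C$. Its worst-case ratio to the oracle is optimal among all rules, up to an additive error that is bounded and vanishes as the ratio grows.

Some problems remain open. We do not identify the exactly optimal rule when $A^*$ is moderate. We adapt to the scale of the parameter space, but take its shape, such as the metric on study characteristics, as given. We also maintain Gaussian estimates with a known covariance matrix.

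\appendix
\section{Proofs and Lemmas}

We use the following elementary facts. The function $t\mapsto t\Phi(a-t)$ is strictly log-concave on $t>0$, and its maximizer is the unique solution of $t=m(a-t)$. For $a=0$ the maximizer is $t_0=m(-t_0)\simeq0.75$, so $\eta_0=t_0\Phi(-t_0)$ and $\eta_0^{-2}<35$. For $a=m(0)$ the maximizer is $m(0)$, so $\eta(m(0))=m(0)/2<1$. The function $\eta$ is increasing. It is also $1$-Lipschitz, because $t\Phi(a+d-t)\le(t-d)_+\Phi(a-(t-d))+d$ for $d\ge0$. Since $m(0)>1$, it follows that
\begin{equation}\label{etab}
\eta(\ell)\le\max\{1,\ell\}.
\end{equation}

\begin{Lemma}\label{lem1}
Under Assumption \ref{A1}, $\bmin$ is attained, and $w_\beta$ exists, is unique and is continuous on $[\bmin,\bmax]$. The function $s_\beta$ is positive, convex and nonincreasing, and (\ref{cov}) holds.
\end{Lemma}

\begin{proof}
The function $b$ is the support function of a nonempty symmetric set. It is therefore finite exactly on a linear subspace, where it is a seminorm, and $\mathcal W$ is an affine subspace not containing $0$. Passing to the quotient by the null space of $b$ shows that $b$ attains its minimum on $\mathcal W$.

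The set $\{w\in\mathcal W:b(w)\le\beta\}$ is nonempty, closed and convex, and $w_\beta$ is the projection of $0$ onto it in the norm $s$. For $\gamma\le\beta$ this set contains $w_\gamma$, so $(w_\gamma-w_\beta)'\Sigma w_\beta\ge0$. This proves (\ref{cov}), and also
\[
s(w_\gamma-w_\beta)^2\le s_\gamma^2-s_\beta^2 .
\]
The value $s_\beta$ is nonincreasing. It is convex because $b$ and $s$ are convex, and lower semicontinuous because the $w_\beta$ are bounded and $b$ is continuous on $\mathcal W$. Hence it is continuous on the closed interval. The last display then gives continuity of $w_\beta$.
\end{proof}

The remaining results use both assumptions. Let $\|y\|_*\equiv\sqrt{y'\Sigma^{-1}y}$.

\begin{Lemma}\label{lem2}
(i) For $\e>0$, $\omega_C(\e)=\sup\{\tau_0:\tau\in\T_C,\ \|\tau_{-0}\|_*\le\e\}$.

(ii) Every rule $\delta$ satisfies $\bar R_C(\delta)\ge G_C(0)$, and
\begin{equation}\label{low}
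\bar R_C(\delta)\ge G_C(y)-\frac{\bar R_0(\delta)}{\Phi(-y)}\qquad\text{for all }y\in\mathbb R .
\end{equation}
\end{Lemma}

\begin{proof}
(i) By (\ref{bias}) and the Cauchy--Schwarz inequality, every feasible $\tau$ has $\tau_0\le C\beta+\e s_\beta$ for all $\beta$. Conversely, suppose that $t>0$ is not a feasible value of $\tau_0$. By symmetry and invariance, $t\one$ lies outside the convex set
\[
\{y:\|y\|_*\le\e\}+\{\tau_{-0}:\tau\in\T_C,\ \tau_0=0\}.
\]
A separating hyperplane gives $w\ne0$ with $t\,\one'w\ge\e s(w)+Cb(w)>0$. Normalize $\one'w=1$ and put $\beta=\min\{b(w),\bmax\}$. Then $t\ge C\beta+\e s_\beta\ge\omega_C(\e)$.

(ii) The Neyman--Pearson lemma gives, for any rule,
\begin{equation}\label{NP}
E_{\tilde\tau}\delta\le\Phi(-y),\quad\|\tau_{-0}\|_*\le\e\quad\Longrightarrow\quad E_{\tilde\tau+\tau}(1-\delta)\ge\Phi(y-\e).
\end{equation}
Take $\e>0$ and $\tau\in\T_C$ with $\tau_0>0$ and $\|\tau_{-0}\|_*\le\e$. If $E_0\delta\le1/2$, then (\ref{NP}) gives $R(\tau,\delta)\ge\tau_0\Phi(-\e)$. Otherwise, (\ref{NP}) applied to $1-\delta$ gives the same bound for $R(-\tau,\delta)$.

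For (\ref{low}), assume $\bar R_0(\delta)<\infty$ and put $c=\bar R_0(\delta)/\Phi(-y)>0$. Since $cE_{-c\one}\delta\le\bar R_0(\delta)$, we may use (\ref{NP}) with $\tilde\tau=-c\one$. The point $\tau-c\one$ lies in $\T_C$, and
\[
R(\tau-c\one,\delta)\ge(\tau_0-c)_+\Phi(y-\e)\ge\tau_0\Phi(y-\e)-c .
\]
Both claims follow by taking suprema over $\tau$ and $\e$, using (i) and the continuity of $\omega_C$ at $0$.
\end{proof}

\begin{Lemma}\label{lem3}
Fix $C>0$ and $\ell\ge0$. The function $(C\beta+\e s_\beta)\Phi(\ell-\e)$, minimized over $\beta\in[\bmin,\bmax]$ and maximized over $\e\ge0$, has a saddle point $(\beta,\e)$ with value $G_C(\ell)$. Write $s=s_\beta$, $a=C\beta/s$ and $S=S(C)$.
\begin{enumerate}
\item[(i)] We have $C\beta+\e s=\omega_C(\e)$, $s\eta(\ell)\le G_C(\ell)$ and $m(\ell-\e)\le a+\e$. If $\e>0$, then $m(\ell-\e)=a+\e$ and $s\eta(a+\ell)=G_C(\ell)$.
\item[(ii)] $R^*(C)=G_C(0)$.
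\item[(iii)] $\omega_C(x)\le S\max\{x,t_0\}$ for all $x\ge0$, and $s\le S$.
\item[(iv)] $\beta^*(C)$ is unique, and $\beta\ge\beta^*(C)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The function is continuous, convex in $\beta$ on a compact interval, and log-concave in $\e$. It tends to zero uniformly as $\e\to\infty$. Sion's (1958) minimax theorem for quasi-convex--quasi-concave functions therefore gives a saddle point.

(i) The first identity is the optimality of $\beta$. The optimality of $\e$ gives $G_C(\ell)\ge xs\Phi(\ell-x)$ for all $x\ge0$, and its first-order condition gives the statements about $m$. If $\e>0$, then $t=a+\e$ solves $t=m(a+\ell-t)$. Thus $s\eta(a+\ell)=s(a+\e)\Phi(\ell-\e)=G_C(\ell)$.

(ii) Take $\ell=0$. By Lemma \ref{lem2}, it suffices to find a rule with maximum regret at most $G_C(0)$. If $\e>0$, then $1\{X_\beta\ge0\}$ works by (i) and (\ref{lin}). If $\e=0$, then $a\ge m(0)$, so we can add noise to $X_\beta$ to make $\sigma=C\beta/m(0)$. Then (\ref{lin}) is at most $C\beta/2=G_C(0)$.

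(iii) By (ii), $\omega_C(t_0)\Phi(-t_0)\le R^*(C)=St_0\Phi(-t_0)$. The first claim follows because $\omega_C$ is nonnegative, nondecreasing and concave. If $\e\ge t_0$, then $\e s\le\omega_C(\e)\le S\e$. If $\e<t_0$, then
\[
st_0=s\,m(-t_0)\le s\,m(\ell-\e)\le\omega_C(\e)\le St_0 .
\]

(iv) Let $\beta^\circ$ be any minimizer in the definition of $\beta^*(C)$. It is part of a saddle point $(\beta^\circ,\e^\circ)$ for $\ell=0$, with corresponding $s^\circ$ and $a^\circ$. Suppose $\beta<\beta^\circ$. The optimality of $\beta$ and $\beta^\circ$ gives
\[
\e(s-s^\circ)\le C(\beta^\circ-\beta)\le\e^\circ(s-s^\circ).
\]
Hence $\e^\circ>0$, $s>s^\circ$, $\e\le\e^\circ$ and $a<a^\circ$. By (i),
\[
m(\ell-\e)\le a+\e<a^\circ+\e^\circ=m(-\e^\circ)\le m(\ell-\e),
\]
a contradiction. Thus $\beta\ge\beta^\circ$, and the case $\ell=0$ gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
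Let $\ell=\lambda_r(S)$, and take $(\beta,\e)$, $s$ and $a$ from Lemma \ref{lem3}. By (\ref{start}) and Lemma \ref{lem3}(iii)--(iv), we have $\beta\ge\beta_0$ and $\lambda_r(s)\le\ell$. So Theorem \ref{thm1} applies at $\beta$, with $\ell$ in place of $\lambda_r(s)$. Lemma \ref{lem3}(iii) also gives
\begin{equation}\label{gb}
g\le\max\{\e,t_0\}\Phi(\ell-\e)\le\max\{1,\eta(\ell)\}.
\end{equation}
Together with (\ref{etab}), this shows that $g>1$ implies $\e\ge g$ and $\ell\ge g$.

(i) Suppose $\e\le1$. Then $g\le1$, $C\beta\le\omega_C(\e)\le S$ and $s\eta(\ell)\le Sg\le S$. Thus (\ref{up2}) gives $\bar R_C(\hat\delta_r)\le2S+r$.

Suppose $\e>1$. Then $m(\ell-\e)=a+\e>t_0=m(-t_0)$, so $\ell>\e-t_0>0$. Therefore $r=Se^{-\ell^2/2}$, and by (\ref{m}),
\[
r(1+a)\le r\,m(\ell-\e)=S\int_0^\infty e^{-\e\theta-(\theta-\ell)^2/2}\,d\theta\le S/\e .
\]
Now (\ref{up1}) and Lemma \ref{lem3}(i) give $\bar R_C(\hat\delta_r)\le S(g+1/\e)$. This is at most $2S$ if $g\le1$, and at most $S(g+1/g)$ if $g>1$.

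(ii) Let $\Delta=(2/\ell)\log(1+\kappa\ell^2)$. We claim that
\begin{equation}\label{claim}
\bar R_C(\delta)/S\ge g-\Delta-\sqrt{\pi/2}\,/\ell .
\end{equation}
This is trivial if $\Delta>g$, so assume $\Delta\le g\le\min\{\e,\ell\}$. Concavity and $\omega_C(\e)\le S\e$ give
\[
\omega_C(\e-\Delta)\ge(1-\Delta/\e)\,\omega_C(\e)\ge\omega_C(\e)-S\Delta .
\]
Consequently,
\[
G_C(\ell-\Delta)\ge\omega_C(\e-\Delta)\,\Phi(\ell-\e)\ge S(g-\Delta).
\]
Since $\Delta\le\ell$, we also have
\[
\Phi(\Delta-\ell)\ge\int_0^\Delta\phi(\ell-x)\,dx\ge\phi(\ell)\int_0^\Delta e^{\ell x/2}\,dx=2\kappa\ell\,\phi(\ell).
\]
Finally, $\bar R_0(\delta)\le\kappa r=\kappa S\sqrt{2\pi}\,\phi(\ell)$. Inserting these three bounds in (\ref{low}) with $y=\ell-\Delta$ proves (\ref{claim}).

Because $\kappa\ell^2\ge1$ and $2\log2+\sqrt{\pi/2}<4$,
\[
\Delta+\frac{\sqrt{\pi/2}}{\ell}\le\frac{4+2\log\kappa+4\log\ell}{\ell}.
\]
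The right side is decreasing in $\ell\ge1$, and $\ell\ge g>1$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) Fix $C\in\C$, and let $S$ and $g$ be as in Theorem \ref{thm2}. Put
\[
x=\bar R_C(\hat\delta_r)/S=\eta_0\rho_C(\hat\delta_r),\qquad q=\bar R_C(\delta)/S=\eta_0\rho_C(\delta).
\]
We show that
\begin{equation}\label{xq}
x-q\le\min\{4,\ (7+4\log_+q)/q\}.
\end{equation}
Since $\bar R_0(\delta)\le\bar R_C(\delta)$, we have $r/S\le q/2$. If $g\le1$, Theorem \ref{thm2}(i) gives $x-q\le2-q/2\le\min\{2,2/q\}$.

Let $g>1$. Theorem \ref{thm2} with $\kappa=2$ gives $x\le g+1/g$ and $x-q\le\psi(g)$, where $\psi(g)\equiv(7+4\log g)/g$ is decreasing on $[1,\infty)$. The first bound is below $4$ for $g\le3.5$, and the second is below $4$ for $g\ge3.5$. If $q\ge g$, then $x\le q+1/q$. If $q<g$, then $x-q\le\psi(\max\{q,1\})\le(7+4\log_+q)/q$. This proves (\ref{xq}). Dividing by $\eta_0$, and using $\log_+q\le\log\rho_C(\delta)$ and $\eta_0^{-2}<35$, gives (i).

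(ii) Here $r=\inf_{C\in\C}S(C)$, which is positive since $\omega_C(\e)\ge\e s_{\bmax}$. Write $\ell_C=\lambda_r(S(C))$ and $g_C=G_C(\ell_C)/S(C)$. Then $S(C)=re^{\ell_C^2/2}$ and $\bar g\equiv\sup_{C\in\C}g_C=\eta_0\Lambda$. Since $G_C$ is increasing, $\Lambda\ge1$. Also $\omega_C(\e)\le\omega_C(0)+\e s_{\bmin}$ and $\omega_C(0)\le S(C)$, so
\[
g_C\le1+(s_{\bmin}/r)\,e^{-\ell_C^2/2}\eta(\ell_C).
\]
This is bounded by (\ref{etab}), so $\Lambda<\infty$.

For the upper bound, use Theorem \ref{thm2}(i) and $r\le S(C)$. If $g_C\le1$, then $\eta_0\rho_C(\hat\delta_r)\le3\le\bar g+3/\bar g$. If $g_C>1$, then $\eta_0\rho_C(\hat\delta_r)\le\bar g+1/\bar g$. Hence $A(\hat\delta_r)\le\Lambda+105/\Lambda$.

For the lower bound, first suppose $\bar g\le1$. Then $\Lambda^2<35$ and $A^*\ge1$, so
\[
\Lambda-A^*\le\Lambda-1\le\Lambda\log\Lambda\le35\log\Lambda/\Lambda .
\]
Now suppose $\bar g>1$. It suffices to consider rules with $A(\delta)\le\Lambda$. Such a rule has $\bar R_0(\delta)\le\bar R_C(\delta)\le\bar gS(C)$ for all $C\in\C$, and so $\bar R_0(\delta)\le\bar gr$. Apply Theorem \ref{thm2}(ii) with $\kappa=\bar g$, along a sequence with $g_C\to\bar g$. We obtain
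\[
\eta_0A(\delta)\ge\bar g-(4+6\log\bar g)/\bar g .
\]
Since $4+6\log\eta_0<0$, this implies $A(\delta)\ge\Lambda-210\log\Lambda/\Lambda$.
\end{proof}

\section{Technical derivations}

We keep the notation $\ell_C$ and $g_C$ from the last proof.

\subsection{Derivations in Section 3.1}

For any $\T$ we have $\e s_{\bmax}\le\omega_C(\e)\le C\bmax+\e s_{\bmax}$. Thus $S(C)\downarrow s_{\bmax}$ as $C\downarrow0$, and $r=s_{\bmax}$ when $\C=(0,\infty)$.

Now let $\bmin=0$. Then $\omega_C(\e)\le\e s_{\bmin}$, so the minimizing $\beta$ is at most $\e s_{\bmin}/C$. By continuity of $s_\beta$, $\omega_C(\e)\uparrow\e s_{\bmin}$ as $C\uparrow\infty$. It follows that $S(C)\uparrow s_{\bmin}$, $\ell_C\uparrow L$ and $\liminf_{C\to\infty} g_C\ge\eta(L)$. By (\ref{gb}), $g_C\le\max\{1,\eta(L)\}$ for all $C$. Hence $\eta_0\Lambda=\eta(L)$ if $\eta(L)\ge1$.

Write $\eta(L)=(L-z)\Phi(z)$, where $z$ solves $m(z)=L-z$. As $L\to\infty$, we have $z\to\infty$ and $\sqrt{2\pi}e^{z^2/2}/L\to1$. Thus $z=\sqrt{2\log L}+o(1)=\sqrt{\log\log Q}+o(1)$. Moreover,
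\[
\eta(L)=L-z-\Phi(z)m(-z),\qquad 0\le m(-z)\le1/z .
\]
Theorem \ref{thm3}(ii) now gives the expansion in Corollary \ref{cor1}, and $\Lambda-A^*=O(\log\Lambda/\Lambda)$.

For the reverse bound, take $L$ large and use the rule with $\tilde r=r\eta(L)/2$. Let $\tilde L^2=L^2-2\log(\eta(L)/2)$, so that $\lambda_{\tilde r}(S(C))\le\tilde L$ for all $C$. Theorem \ref{thm2}(i) and (\ref{gb}) give
\[
\eta_0A^*\le\max\big\{2+\eta(L)/2,\ \ \eta(\tilde L)+1/\eta(\tilde L)\big\}.
\]
The maximizer $\tilde z$ of $(\tilde L-z)\Phi(z)$ is positive, so
\[
\eta(L)\ge(L-\tilde z)\Phi(\tilde z)\ge\eta(\tilde L)+(L-\tilde L)/2 .
\]
Since $L-\tilde L\sim\log L/L$, we conclude that $\eta_0(\Lambda-A^*)\ge(1/2+o(1))\log L/L$. As $\eta_0\Lambda\sim L$, this proves Corollary \ref{cor1}.

\subsection{Derivations in Section 3.2}

Here $r=K^{-1/2}$. If $\tau\in\T_C$ and $\tau_0=t>0$, then $|\tau_k|\ge(t-Ck)_+$, and equality for all $k$ is feasible. By Lemma \ref{lem2}(i), for $\e>0$ the value $t=\omega_C(\e)$ solves
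\[
\sum_{k=1}^K(t-Ck)_+^2=\e^2 .
\]
The sum is at most $t^3/(3C)$. With $u=t-C>0$, it is at least $\int_0^K(u-Cx)_+^2dx$. This integral equals $u^3/(3C)$ if $u\le CK$, and is at least $Ku^2/3$ otherwise. Therefore
\begin{equation}\label{om}
\max\{C,(3C\e^2)^{1/3}\}\le\omega_C(\e)\le C+(3C\e^2)^{1/3}+\sqrt3\,r\e .
\end{equation}
Let $H(\ell)\equiv\max_{\e\ge0}\e^{2/3}\Phi(\ell-\e)$. Then $H(\ell)\le\eta(\ell)^{2/3}\le\max\{1,\ell\}^{2/3}$, and the choice $\e=\ell-\sqrt\ell$ shows that $H(\ell)\sim\ell^{2/3}$.

By (\ref{om}), $R^*(C)\ge\max\{C/2,(3C)^{1/3}H(0)\}$. Using also $R^*(C)=\eta_0re^{\ell_C^2/2}$, we obtain
\[
\frac{G_C(\ell_C)}{R^*(C)}\le2+\min\left\{\frac1{H(0)},\frac{3}{C^{2/3}}\right\}H(\ell_C)+\frac{\sqrt3}{\eta_0}e^{-\ell_C^2/2}\eta(\ell_C).
\]
The last term is bounded by a universal constant. Also, (\ref{om}) gives $\ell_C^2\le\log K+2\log(1+C)+O(1)$. Uniformly over $C\le\log K$, the middle term is therefore at most $(1+o(1))(\log K)^{1/3}/H(0)$. For $C>\log K$ we have $\ell_C^2=O(C)$, and the middle term is $o(1)$.

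Conversely, take $C=1/\log K$. Then (\ref{om}) gives $R^*(C)\sim(3C)^{1/3}H(0)$, $\ell_C^2\sim\log K$ and $G_C(\ell_C)\ge(3C)^{1/3}H(\ell_C)$. Thus $\Lambda\sim(\log K)^{1/3}/H(0)$, and Theorem \ref{thm3}(ii) proves the first claim of Corollary \ref{cor2}.

For the second claim, let $V_j=\sum_{k\ge j}w_k$. Summation by parts gives $b(w)=\sum_{j=1}^K|V_j|$. The Cauchy--Schwarz inequality gives $|1-V_j|\le s(w)\sqrt{j-1}$, so $V_j\ge1/2$ whenever $j-1\le1/(4s(w)^2)$. Since $s(w)^2\ge1/K$, at least $1/(4s(w)^2)$ indices $j\le K$ qualify. With $\sigma$ as in (\ref{lin}), it follows that $b(w)\ge1/(8\sigma^2)$.

As $C\to0$, (\ref{lin}) gives $\rho_C(\delta)\to\sigma\sqrt K$. As $C\to\infty$, we have $\bar R_C(\delta)\sim Cb(w)$ and, by (\ref{om}), $R^*(C)\sim C/2$. So $\rho_C(\delta)\to2b(w)$. Therefore
\[
A(\delta)^3\ge(\sigma\sqrt K)^2\cdot2b(w)\ge K/4 .
\]

\subsection{Derivations in Remark \ref{remLip}}

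Let $w^h$ be the normalized triangular weights. They are nonnegative, so $b(w^h)=\sum_kw_k^hd_k$. The vector with $\tau_0=0$ and $\tau_k=\min\{d_k,h\}$ belongs to $\T$. Hence any $w\in\mathcal W$ with $b(w)\le b(w^h)$ satisfies
\[
\sum_kw_k(h-d_k)_+\ge h-b(w)\ge h-b(w^h)=\sum_kw_k^h(h-d_k)_+ .
\]
The Cauchy--Schwarz inequality, which is tight at $w^h$, gives $s(w)\ge s(w^h)$. So $w^h$ is on the frontier. The same vector $\tau$ with $h=\min_kd_k$ shows that $\bmin\ge\min_kd_k$. As $h$ runs from $\min_kd_k$ to $\infty$, $b(w^h)$ moves continuously from $\min_kd_k$ to $\bmax$. These weights and their limits therefore exhaust the frontier.

Resetting $v_{\bmax}$ to zero does not change the rule. After doing so, $\hat\delta_r=1$ if and only if some $\beta\ge\beta_0$ has $X_\beta\ge v_\beta$ and $X_\gamma>-v_\gamma$ for all $\gamma\in[\beta_0,\beta)$. Since the weights are nonnegative, this event is increasing in each $\hat\tau_k$. Given $\tau_0=t$, the vectors $(t-Cd_k)_k$ and $(t+Cd_k)_k$ are the coordinatewise smallest and largest feasible values of $\tau_{-0}$. They maximize regret for $t>0$ and $t<0$, respectively.

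\end{document}
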